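# Deciding Which Shapes Schemas Can Be Encoded in SPARQL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapes schemas are the formal core of ShEx 2.0 without inverse properties. Boneva, Labra Gayo and Prud'hommeaux asked whether they can be encoded in SPARQL extended with recursion. Some shapes can and some cannot, and we show that it is decidable which.

We consider core SPARQL, with equality and datatype filters and without property paths, together with its extension by counting and its extension by monotone recursion. For each of the three dialects, deciding whether a shape has an encoding is coNEXPTIME-complete, and an encoding is computable when one exists. The same holds for separating two shapes by a query. Schemas may use recursion, stratified negation and arbitrary triple expressions, and graphs may be cyclic. We assume that value sets are Boolean combinations of node kinds, datatypes and constants, and that property sets are finite or cofinite.

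We also show that recursive SPARQL separates any two shapes that fixed-point logic or monadic second-order logic can separate, and that a shape can be validated in AC⁰ exactly when it has an encoding in core SPARQL.

## 1 Introduction

RDF data is usually kept in stores that answer SPARQL queries. A shape that can be turned into a query can be validated where the data is, by an engine that already exists. Boneva, Labra Gayo and Prud'hommeaux [4] introduced shapes schemas and asked whether they can be encoded in the recursive SPARQL of Reutter, Soto and Vrgoč [18].

For the language as a whole the answer is easily seen to be negative: a triple expression can require an even number of triples, and fixed-point queries cannot test parity. This says little about a given schema, which may count in one place and discard the result in another, or use a recursion that never matters beyond a fixed depth. One wants to know which shapes have an encoding, and how to find it.

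*Contributions.* Under the assumptions on value and property sets stated in Sect. 2, we answer this for core SPARQL, SPARQL with counting, and SPARQL with monotone recursion. We treat the more general problem of finding a query that accepts all nodes of one shape and no node of another.

- For each dialect, a separating query exists as soon as there is one with the same invariance properties as that dialect (Theorem 1, Sect. 3).
- Separability and encodability are coNEXPTIME-complete for each dialect, and the queries can be constructed (Theorem 2, Sect. 4.1). Without counting, doubly exponentially many variables suffice and can be necessary (Sect. 4.2).
- Validation of a fixed shape is in AC⁰, or in TC⁰ but not in AC⁰, or LOGSPACE-hard, according to the encodings that the shape has (Theorem 3, Sect. 4.3).

We do not decide encodability for the linear or negation-free fragments of recursive SPARQL.

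*Related Work.* Existing translations concern syntactic fragments. Non-recursive SHACL can be compiled to SPARQL [7]. Ahmetaj et al. exhibit a ShEx schema that SHACL cannot express [1], and identify fragments of recursive ShEx and SHACL with equal expressive power [2]. Staworko and Wieczorek study containment of ShEx schemas [20].

Otto showed that one can decide whether recursion can be eliminated from a μ-calculus formula [16]. Definability and separation have since been studied for guarded fixpoint logics [3], graded modalities [10] and two-variable logics with counting quantifiers [12]. These logics count up to thresholds written in the formula. Shapes can compare unbounded numbers, and no threshold is given in advance. For the counting of a single neighbourhood, the closest problem is separability of semilinear sets by recognizable sets [19]. Theorem 3 is in the spirit of the classification of EL queries in [14].

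Our proofs use three earlier ideas. Obligations come from the breakpoint construction of Miyano and Hayashi [15]. The recursive queries follow Rabin's separation of Büchi tree languages [17]. The use of integer-programming proximity to eliminate quantifiers is due to Haase et al. [9].

*Introductory Example.* In the following schema, Any holds for every node and `*` abbreviates `[0;*]`.

```
Task → owner @Any ; dependsOn @Task*
Even → (p @Any ; p @Any)*
Odd  → (p @Any ; p @Any)* ; p @Any
Box  → item @Even* ; item @Odd*
Loop → next @Loop ; (p @Any ; p @Any)*
Fail → (next @Fail ; p @Any*) AND NOT (next @Loop ; p @Any*)
```

Task needs recursion but no counting. Even and Odd need counting but no recursion. Box refers to both and needs neither.

Fail requires an infinite next-path on which odd nodes occur infinitely often. Changing the number of p-triples at finitely many positions of the unfolded path never affects it. Yet one extra triple on a cycle does, and Fail needs both features. So it is not enough to test the effect of counting at one position of a tree at a time.

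*The RDF Graph Model.* A *term* is an IRI, a literal or a blank node. A graph is a finite set of triples $(s,p,o)$ of terms, where $p$ is an IRI and $s$ is not a literal. Its nodes are its subjects and objects. The *neighbourhood* of a term is the set of triples that have it as subject.

## 2 Shapes Schemas and SPARQL

*Shapes Schemas.* We recall the language of [4]. A schema has a finite set $\mathbf L$ of labels. Each label $L$ has a definition $\mathrm{def}(L)$, which is a Boolean combination of *value descriptions* (sets of terms) and *triple expressions*

$$E ::= \mathsf{EMPTY} \ \big|\ P@L \ \big|\ (E;E) \ \big|\ (E\mid E) \ \big|\ E[\mathit{min};\mathit{max}].$$

Here $P$ is a set of IRIs, and $\mathit{max}$ may be $*$.

A typing is a set of pairs $(n,L)$. Under a typing, $\mathsf{EMPTY}$ matches the empty set of triples, and the *pattern* $P@L$ matches a single triple whose predicate is in $P$ and whose object has label $L$. The operator ";" is disjoint union, "|" is choice, and repetition is a disjoint union of between $\mathit{min}$ and $\mathit{max}$ matches. A term satisfies $E$ if its neighbourhood matches $E$.

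Labels are divided into strata. A definition refers only to its own and lower strata, and under NOT only to lower strata. It is therefore monotone in the labels of its own stratum.

The *maximal typing* is computed stratum by stratum by *refinement*. One starts with all pairs on the stratum, and in each round removes those whose definition fails. The result is a fixed point, and it contains every set of pairs on the stratum that justifies all its members. We say that $n$ *has shape* $L$ if $(n,L)$ remains. We type all terms, including those absent from the graph.

*Value and Property Sets.* Static analysis needs a syntax for these sets, which [4] leaves open. We fix a finite partition of the terms into infinite *kinds*: the IRIs, the blank nodes, and some classes of literals, such as datatypes. Throughout the paper:

- value descriptions are Boolean combinations of kinds and of single IRIs or literals;
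- property sets are finite or cofinite.

The terms named in the schema are its *constants*. Numbers are written in binary.

*SPARQL Dialects.* We define the dialects by their logical counterparts; see [11] for the correspondence between SPARQL and first-order logic.

- **core** is first-order logic over the triple relation, with constants, equality and tests for kinds.
- **cnt** adds linear inequalities and congruences on the numbers of tuples that satisfy subformulas. SPARQL writes these with COUNT and arithmetic.
- **rec** is a sequence of least-fixed-point definitions of ternary relations, followed by a core formula. Each body is a core formula that may use the earlier relations freely and is monotone in the relation being defined.

The last dialect is the WITH RECURSIVE construct of [18], with monotone bodies that create no blank nodes. It can define unary relations $X_i$ simultaneously, by storing $X_i(n)$ as a triple $(t,t_i,n)$.

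**Definition 1 (separation, encoding).** A query $Q$ maps each graph to a set of its nodes. It *separates* $L_1$ from $L_2$ if, in every graph, it returns all nodes of shape $L_1$ and no node of shape $L_2$. It *encodes* $L$ if it returns exactly the nodes of shape $L$.

Encoding $L$ amounts to separating it from a new label defined by $\mathsf{NOT}\ \mathrm{def}(L)$.

*Two Invariance Properties.* For vectors of natural numbers, $x\approx_k y$ means that in each coordinate the two entries are equal or both at least $k$. We read $\approx_\infty$ as equality. Let $B$ be a finite set of terms.

The *blow-up* $H[\mu]$ of a graph $H$ replaces each term $a$ by $\mu(a)\ge1$ copies of the same kind, one of which is $a$. It replaces each triple by all triples of copies. Graphs $H[\mu]$ and $H[\nu]$ are *$k$-similar over $B$* if $\mu\approx_k\nu$, no term of $B$ is duplicated, and no new copy is in $B$.

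Call two terms outside $B$ adjacent if they occur in a common triple. The *$k$-ball* of a term consists of the terms within distance $k$ of it, the set $B$, and the triples over these terms. Two graphs are *$k$-locally equivalent over $B$* if they have the same triples over $B$ and some bijection between their other terms preserves the isomorphism types of $k$-balls. Isomorphisms must preserve the centre and the kinds, and fix $B$ pointwise.

**Definition 2 (blind, local).** A query $Q$ is *blind* if, for every finite $B$ containing some fixed finite set, there is a $k$ such that $Q(G)\cap B=Q(G')\cap B$ whenever $G$ and $G'$ are $k$-similar over $B$. It is *local* if the same holds for $k$-local equivalence.

**Lemma 1.** Queries of rec are blind, queries of cnt are local, and queries of core are both. Queries of bounded-variable infinitary logic and of monadic second-order logic are also blind.

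*Proof.* A blow-up is definable without quantifiers from a set partitioned into classes of sizes $\mu(a)$. On such sets, formulas with $k$ variables count only up to $k$. The same holds for every stage of their fixed points. Monadic second-order formulas also count only up to a bound [13].

First-order logic with counting is Hanf-local [13, Ch. 8]. Apply this to the terms outside $B$, with one relation for each way of filling positions of a triple from $B$. ∎

## 3 Separability of Shapes

This section proves the following statement.

**Theorem 1.** Two shapes are separable

1. in rec if and only if some blind query separates them;
2. in cnt if and only if some local query separates them;
3. in core if and only if some query that is both blind and local separates them.

Until Sect. 3.5 we consider *plain* graphs, in which no constant is a subject.

### 3.1 Types and Bags

We first describe matching arithmetically.

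**Lemma 2.** Let $E$ be a triple expression. Consider a set of triples with $x_a$ triples of each sort $a$, where the triples of sort $a$ match a known set $N(a)$ of the pattern occurrences of $E$. A quantifier-free Presburger formula in $x$ expresses that the set matches $E$. It is computable in time polynomial in $2^{\mathrm{poly}(|E|)}$ and the number of sorts.

*Proof.* For each subexpression occurrence $F$, let $t_F\ge0$ count how often $F$ is used. Require $t_E=1$ and:

- $t_{F_1}=t_{F_2}=t_F$ if $F=F_1;F_2$;
- $t_{F_1}+t_{F_2}=t_F$ if $F=F_1\mid F_2$;
- $\mathit{min}\cdot t_F\le t_{F_1}\le \mathit{max}\cdot t_F$ if $F=F_1[\mathit{min};\mathit{max}]$. For $\mathit{max}=*$, the upper bound says that $t_F=0$ implies $t_{F_1}=0$.

By induction on $E$, the set matches $E$ iff for some such $t$ the triples can be distributed so that each pattern $j$ receives $t_j$ triples that match it. By Hall's theorem, this means that $\sum_a x_a=\sum_j t_j$ and

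$$\sum_{a:\,N(a)\subseteq J}x_a\ \le\ \sum_{j\in J}t_j\qquad\text{for every set } J \text{ of patterns.}$$

Split into the cases $t_F=0$ and $t_F\ge1$ for each starred $F$. Each case is a system $At\le b(x)$ with $d\le|E|$ unknowns and exponentially many rows, where $b$ is affine. The subdeterminants of $A$ are bounded in absolute value by some $\Delta=2^{\mathrm{poly}(|E|)}$.

By [6], if such a system has an integer solution, it has one within $\ell_\infty$-distance $d\Delta$ of any given real solution. Apply this to a vertex $A_I^{-1}b_I(x)$, where $I$ is a set of $d$ independent rows. A vertex exists because $t\ge0$. We obtain a solution

$$t=A_I^{-1}(b_I(x)-e)\qquad\text{with } e\in\{0,\dots,d^2\Delta^2\}^d.$$

There are $2^{\mathrm{poly}(|E|)}$ choices of $(I,e)$. For each, congruences and inequalities in $x$ say that this $t$ is integral and solves the system. Take the disjunction. ∎

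The *colour* of a term is the term itself if it is a constant, and its kind otherwise. It determines membership in all value and property sets. A *type* $\tau$ consists of a colour and a set of labels $\mathrm{lab}(\tau)$. We write $\mathrm{tp}(n)$ for the type of $n$ in the maximal typing. A type is *realizable* if some term has it in some plain graph.

A *state* is a pair $(\tau,O)$ with $O\subseteq\mathbf L\setminus\mathrm{lab}(\tau)$. The *obligations* $O$ are labels whose absence has yet to be proved. We identify $\tau$ with $(\tau,\emptyset)$, and write $\bar\tau$ for $(\tau,\mathbf L\setminus\mathrm{lab}(\tau))$. A *letter* $(p,q)$ consists of a predicate colour and a state, so a bag of letters describes a neighbourhood.

**Definition 3 (support).** Read a bag $x$ as the neighbourhood of a term with the colour of $\tau$. It *supports* $(\tau,O)$ if the following hold.

- **(S0)** The bag is empty if that colour is a constant or a kind of literals. For any constants $p$ and $c$, it has at most one triple with predicate $p$ and object of colour $c$.
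- **(S1)** Give each object the labels of its type. Then $\mathrm{def}(L)$ holds exactly for $L\in\mathrm{lab}(\tau)$.
- **(S2)** For each $L\in O$, $\mathrm{def}(L)$ fails when each object in state $(\tau',O')$ gets the labels of $\tau'$ on lower strata, and all labels outside $O'$ on the stratum of $L$.

In a plain graph, let $O_i(n)$ be the set of labels removed from $n$ within the first $i$ rounds of the refinement of their stratum. Thus $O_0(n)=\emptyset$, and $O_i(n)$ contains all missing labels for large $i$. The definition of refinement gives the following.

**Lemma 3.** Give each object $n'$ in the neighbourhood of $n$ the state $(\mathrm{tp}(n'),O_i(n'))$. The resulting bag supports $(\mathrm{tp}(n),O_{i+1}(n))$.

### 3.2 Confusable Types

All pairs $(q,\sigma)$ below consist of a state and a type of the same colour. For a set $U$ of pairs, consider bags of *joint letters* $(p,q',\sigma')$ with $(q',\sigma')\in U$. The left projection of such a bag forgets $\sigma'$, and the right projection forgets $q'$.

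For $1\le k\le\infty$, let $\mathrm{Pre}_k(U)$ be the set of pairs $(q,\sigma)$ for which there are such bags $x\approx_k y$ where the left projection of $x$ supports $q$ and the right projection of $y$ supports $\sigma$. Put

$$\mathrm{Pre}_\omega(U)=\bigcap_{k<\infty}\mathrm{Pre}_k(U).$$

These finite sets decrease with $k$, and there are finitely many $U$. Hence $\mathrm{Pre}_\omega=\mathrm{Pre}_{k_0}$ for some finite $k_0$, which we bound in Sect. 4.1.

**Example 1.** Bags with $2k$ and $2k+1$ p-triples to leaves put a pair of an Even type and an Odd type in $\mathrm{Pre}_\omega$. No such pair is in $\mathrm{Pre}_\infty$.

For a set $W$ of pairs of types, let $A(W)$ be the least set $U\supseteq W$ that contains every $((\tau,O),\sigma)\in\mathrm{Pre}_\omega(U)$ with $(\tau,\sigma)\in W$. These are the pairs whose obligations can be discharged in finitely many steps within $W$. Put

$$F(W)=\{(\tau,\sigma)\in W:\ (\bar\tau,\sigma)\in\mathrm{Pre}_\omega(A(W))\}.$$

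**Definition 4 (confusable types).**

- $W_{\rm rec}$ is the greatest symmetric set $W$ with $F(W)=W$.
- $W_{\rm cnt}$ is the greatest set $W$ of pairs of realizable types with $W\subseteq\mathrm{Pre}_\infty(W)$.
- $W_{\rm core}$ is the greatest set $W$ of pairs of realizable types with $W\subseteq\mathrm{Pre}_\omega(W)$.

These sets exist because the operators are monotone. We now show that $W_D$ describes exactly what dialect $D$ cannot tell apart.

### 3.3 Constructing the Queries

**Proposition 1.** For each dialect $D$ there are formulas $Y_\tau$ of $D$ such that, for every term $n$ and every plain graph:

1. $Y_{\mathrm{tp}(n)}(n)$ holds;
2. $Y_\tau(n)$ implies $(\tau,\mathrm{tp}(n))\in W_D$.

*Proof. One step.* Let $X=(X_q)$ be unary relations indexed by states. Let $T$ be the number of types. For core and rec, put $K=k_0T$ and $\mathrm{Pre}=\mathrm{Pre}_\omega$. For cnt, put $K=\infty$ and $\mathrm{Pre}=\mathrm{Pre}_\infty$.

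Let $\mathrm{Step}_q(X)(n)$ say two things:

- $n$ has the colour of $q$;
- each triple $(n,p,n')$ can be given a state $q'$ with $X_{q'}(n')$, so that the resulting bag is $\approx_K$-equivalent to a bag that supports $q$.

For finite $K$, this is a first-order formula positive in $X$. It is a disjunction over the bags $z$ with entries at most $K$ that are equivalent to a supporting bag. The disjunct for $z$ chooses distinct triples, $z(a)$ of them fitting each letter $a$. It then requires every other triple to fit some letter with $z(a)=K$.

For $K=\infty$, classify the triples by their predicate colour and the set of relations $X_{q'}$ containing their object. By Lemma 2, Step is a Presburger condition on the sizes of these classes. Quantifier elimination turns it into a formula of cnt.

We claim:

> (∗) Suppose that $X_{q'}(n')$ always implies $(q',\mathrm{tp}(n'))\in U$. Then $\mathrm{Step}_q(X)(n)$ implies $(q,\mathrm{tp}(n))\in\mathrm{Pre}(U)$.

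Record for each triple its predicate colour, its chosen state and the true type of its object. This gives a bag $y$ of joint letters whose right projection supports $\mathrm{tp}(n)$. Its left projection $y'$ satisfies $y'\approx_K x'$ for some $x'$ that supports $q$.

We lift $x'$ to a bag $x$ of joint letters. If $x'(a)=y'(a)$, copy the entries $y(a,\sigma)$. For cnt this is the only case. Otherwise both numbers are at least $k_0T$, so $y(a,\sigma_a)\ge k_0$ for some $\sigma_a$. Put $x(a,\sigma)=\min(y(a,\sigma),k_0)$ for $\sigma\ne\sigma_a$. Assign the rest of $x'(a)$, which is at least $k_0$, to $\sigma_a$. Then $x\approx_{k_0}y$, which proves (∗).

*Without recursion.* We maintain (1), and (2) for a decreasing set $W$. Initially $W$ contains all pairs of realizable types of equal colour. The formula $Y_\tau$ tests the colour if $\tau$ is realizable, and is false otherwise.

Replace $Y_\tau$ by $Y_\tau\wedge\mathrm{Step}_\tau(Y)$, using empty relations for states with obligations. Replace $W$ by $W\cap\mathrm{Pre}(W)$. Property (1) persists because the maximal typing is a fixed point, and (2) persists by (∗). After finitely many repetitions, $W=W_D$.

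*With recursion.* Start with all pairs of equal colour and with the colour tests. Given $Y$ and $W$, define simultaneously the least relations with

$$X_{(\tau,\emptyset)}=Y_\tau,\qquad X_{(\tau,O)}=Y_\tau\wedge\mathrm{Step}_{(\tau,O)}(X)\quad(O\neq\emptyset),$$

and put $Z_\tau=Y_\tau\wedge\mathrm{Step}_{\bar\tau}(X)$.

By Lemma 3 and induction on $i$, $X_{(\mathrm{tp}(n),O_i(n))}(n)$ holds for all $n$. Taking $i$ large gives $Z_{\mathrm{tp}(n)}(n)$.

By (∗) and induction on the stages of the fixed point, $X_q(n)$ implies $(q,\mathrm{tp}(n))\in A(W)$. Hence $Z_\tau(n)$ implies $(\tau,\mathrm{tp}(n))\in F(W)$. Now put

$$Y'_\tau=Z_\tau\wedge\bigwedge_{\sigma:\ (\sigma,\tau)\notin F(W)}\neg Z_\sigma .$$

The two facts about $Z$ give $Y'_{\mathrm{tp}(n)}(n)$. They also show that $Y'_\tau(n)$ puts both $(\tau,\mathrm{tp}(n))$ and $(\mathrm{tp}(n),\tau)$ in $F(W)$. So we may replace $Y$ by $Y'$ and $W$ by $F(W)\cap F(W)^{-1}$. Finitely many repetitions reach $W_{\rm rec}$. ∎

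### 3.4 Constructing Indistinguishable Graphs

**Proposition 2.** Take finitely many pairs $(\tau_i,\sigma_i)\in W_D$, and *roots* $n_i$ of the corresponding colours, distinct unless they are constants. Let $B$ be a finite set containing the roots and the constants, and let $1\le k<\infty$.

There are plain graphs $G_1$ and $G_2$ such that each $n_i$ has type $\tau_i$ in $G_1$ and type $\sigma_i$ in $G_2$. Apart from constants, terms of $B$ occur only as subjects. Moreover, over $B$:

- for rec, the two graphs are $k$-similar;
- for cnt, they are $k$-locally equivalent;
- for core, $G_1$ is $k$-similar to a graph that is $k$-locally equivalent to $G_2$.

*Proof. With recursion.* Let $W=W_{\rm rec}$. Rank the pairs of $A(W)$ by the stage at which they enter it. We build a finite directed *skeleton* with vertices $(s,(\tau,O),\sigma)$, where $s\in\{1,2\}$ and $((\tau,O),\sigma)\in A(W)$. Such a vertex prescribes type $\tau$ in $G_s$ and type $\sigma$ in the other graph.

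Each vertex gets an *active side* and bags $x\approx_k y$:

- If $O\ne\emptyset$, the active side is $s$. The bags witness that $((\tau,O),\sigma)$ is in $\mathrm{Pre}_k$ of the pairs of smaller rank.
- If $O=\emptyset$, the active side is $3-s$. The bags witness that $(\bar\sigma,\tau)\in\mathrm{Pre}_k(A(W))$, which holds because $W$ is symmetric and $F(W)=W$. We say that the vertex *resets* side $3-s$.

Let $s'$ be the active side. For each joint letter $(p,q',\sigma')$ in the bags, draw an arc to $(s',q',\sigma')$. Its multiplicity is given by $x$ for $G_{s'}$ and by $y$ for the other graph. Ranks decrease between resets, so every infinite path resets both sides infinitely often.

Next we turn the skeleton into a graph $H$. Give each arc $e$ a predicate $p_e$ with the colour in its letter, and an object $o_e$ with the colour of its target. Unless they are constants, these are fresh terms outside $B$. The term $o_e$ *represents* the target of $e$, and $n_i$ represents $(1,\tau_i,\sigma_i)$. Whenever a term $n$ represents the source of an arc $e$, add the triple $(n,p_e,o_e)$. By (S0), no constant or literal becomes a subject.

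Put the multiplicity of $e$ on $o_e$ if that term is fresh, and otherwise on $p_e$ if that term is fresh. If both are constants, (S0) makes both multiplicities 1, and no other arc from the same vertex yields the same triple. We obtain $k$-similar blow-ups $G_1$ and $G_2$. In each, every copy of a representative has the neighbourhood described by its bag. All vertices whose colour is a given constant prescribe the same type, since their bags are empty.

We show by induction on strata that the prescribed types are the true types in $G_s$. By (S1), the prescribed labels justify themselves, so they belong to the maximal typing. Call $(n,L)$ a *defect* if $L$ is on the current stratum and $n$ has shape $L$, but $L$ is not prescribed at $n$. By (S1) and monotonicity, a defect at $n$ implies a defect at one of its objects.

Suppose there is a defect. Following defects, we reach a term whose vertex resets side $s$. There the defective label is an obligation. By (S2) and monotonicity, some object has a defect among its own obligations. Its obligations are nonempty, so side $s$ remains active and the argument repeats. This gives an infinite path with no further reset, a contradiction.

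*Without recursion.* The vertices of the skeleton are now the pairs of $W_D$. Their arcs come from bags witnessing $W_D\subseteq\mathrm{Pre}(W_D)$, with $x\approx_k y$ for core and $x=y$ for cnt. Fix a plain graph $R$ with a term of every realizable type. A union of graphs sharing only constants will do, and its other terms can be chosen outside $B$.

A *pointer forest* $\Phi$ is a finite acyclic directed graph with a start element and two sinks, 1 and 2, in which every other element $u$ has one successor $u^+$. Build a graph $H_\Phi\supseteq R$ with terms $p_e^u$ and $o_e^u$ for every arc $e$ and element $u$, chosen as before:

- If $u$ is not a sink and $e'$ leaves the target of $e$, add $(o_e^u,\,p_{e'}^{u^+},\,o_{e'}^{u^+})$.
- At sink $j$, let $\tau$ be the $j$-th type in the target of $e$. Give $o_e^j$ the predicates and objects of a term of type $\tau$ in $R$.
- For each arc $e$ leaving $(\tau_i,\sigma_i)$, add $(n_i,p_e^u,o_e^u)$, where $u$ is the start.

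Write $H_\Phi[x]$ and $H_\Phi[y]$ for the two blow-ups. If the start leads to sink 1, then (S1) and induction from that sink show that the roots have types $\tau_i$ in $H_\Phi[x]$. If it leads to sink 2, they have types $\sigma_i$ in $H_\Phi[y]$.

Put $d=2k+4$. Let $\Phi_1$ consist of two chains $u_1,\dots,u_d,1$ and $u'_1,\dots,u'_d,2$, with start $u_1$. Obtain $\Phi_2$ by exchanging the sinks. Put

$$G_1=H_{\Phi_1}[x],\qquad G'=H_{\Phi_1}[y],\qquad G_2=H_{\Phi_2}[y].$$

The first two graphs are $k$-similar, and for cnt they are equal.

To compare $G'$ with $G_2$, give level $j$ to the fresh terms indexed by $u_j$ or $u'_j$. Give level $d+1$ to those of the sinks and $d+2$ to those of $R$. Levels of adjacent terms differ by at most one.

The two graphs differ only in triples whose subjects have level $d$. On the other hand, exchanging the two chains maps one graph to the other, except for the triples of the roots. Use the identity on levels up to $k+2$ and the exchange on higher levels. This bijection preserves $k$-balls. ∎

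Propositions 1 and 2 imply that $\tau$ is realizable iff $(\tau,\tau)\in W_{\rm rec}$.

### 3.5 Constants with Outgoing Triples

A constant cannot be duplicated, and a cycle may pass through it. We therefore cut the graph at the constants. Obtain a plain graph $G^\circ$ from $G$ by moving the outgoing triples of each IRI constant $c$ to a fresh blank node $\hat c$.

A *guess* $\gamma$ is a list $(c_1,M_1),\dots,(c_m,M_m)$ of distinct pairs of an IRI constant and a label. It is meant to list the pairs that refinement removes, in order.

For each label $L$ and each $0\le h\le m$, introduce a label $L^h$ on the stratum of $L$:

- At an IRI constant $c$, it holds iff $(c,L)$ is not among the first $h$ pairs.
- Elsewhere it is defined by $\mathrm{def}^h(L)$. This is $\mathrm{def}(L)$ with each reference $M$ replaced by $M^h$ on the same stratum, and by $M^m$ on lower strata.

Value descriptions express this case distinction.

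On a new top stratum, add a label $\mathrm{Ok}_c^\gamma$ for each IRI constant $c$. It requires a blank node and has one conjunct for each $L$. The conjunct is $\mathsf{NOT}\ \mathrm{def}^{h-1}(L)$ if $(c,L)$ is the $h$-th pair, and $\mathrm{def}^m(L)$ if $(c,L)$ is not listed. In these conjuncts, value descriptions are replaced by their truth values at $c$.

The new schema is stratified and has polynomial size. We write $L^\gamma$ for $L^m$.

**Lemma 4.** For every $G$ there is a guess $\gamma$ such that each $\hat c$ has shape $\mathrm{Ok}^\gamma_c$ in $G^\circ$. For any such guess, a node has shape $L$ in $G$ iff it has shape $L^\gamma$ in $G^\circ$.

*Proof.* We use induction on strata. On the current stratum, let $T$ be the maximal typing of $G$, and let $T^h$ be the typing given by the labels $L^h$ in $G^\circ$. If none of the first $h$ pairs is in $T$, then $T\subseteq T^h$ by maximality of $T^h$.

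Suppose that all $\mathrm{Ok}^\gamma_c$ hold. By the positive conjuncts, $T^m$ justifies its members in $G$, so $T^m\subseteq T$. If $T\subseteq T^{h-1}$ and the $h$-th pair is on this stratum, its negative conjunct and monotonicity exclude it from $T$. Induction on $h$ gives $T\subseteq T^m$.

For existence, list the removed pairs by stratum and round. Then $T\subseteq T^m$, and the two typings agree on IRI constants. So $T^m$ justifies its members in $G$ and equals $T$, which gives the positive conjuncts.

Suppose the $h$-th pair is removed in round $i$. Every pair of this stratum removed in an earlier round is absent from $T^{h-1}$. For IRI constants this follows from the order of the list. For other terms it follows by monotonicity and induction on rounds. Hence $\mathrm{def}^{h-1}(M_h)$ fails as required. ∎

Call $L_1$ and $L_2$ *$D$-confusable* if there are guesses $\gamma,\gamma'$ with the following property. In the disjoint union of their two schemas, each of the pairs of labels

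$$(L_1^\gamma,\ L_2^{\gamma'})\qquad\text{and}\qquad(\mathrm{Ok}_c^\gamma,\ \mathrm{Ok}_c^{\gamma'})\ \text{ for every IRI constant } c \tag{1}$$

belongs to $\mathrm{lab}(\tau)\times\mathrm{lab}(\sigma)$ for some $(\tau,\sigma)\in W_D$.

*Proof of Theorem 1.* Suppose the shapes are not $D$-confusable. For each $\gamma,\gamma'$, some pair $(M,M')$ in (1) is then not covered by $W_D$. By Proposition 1, the disjunction of the $Y_\tau$ with $M\in\mathrm{lab}(\tau)$ separates $M$ from $M'$ on plain graphs. Let $Q_{\gamma,\gamma'}$ evaluate this formula in $G^\circ$, at the queried node or at $\hat c$ according to the pair.

This can be done in $D$ on $G$ itself, because the formulas inspect only colours and outgoing triples. We ignore the outgoing triples of constants, and keep a second copy of each relation for the terms $\hat c$.

Consider $\bigvee_\gamma\bigwedge_{\gamma'}Q_{\gamma,\gamma'}$. At a node of shape $L_1$, take for $\gamma$ the guess from Lemma 4; all its conjuncts hold. At a node of shape $L_2$, take that guess for $\gamma'$; a conjunct fails in every disjunct. So this query separates the shapes.

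Now suppose the shapes are $D$-confusable, and let $Q$ have the invariance properties stated for $D$. Choose roots $n$ and $\hat c$ for pairs of types covering (1), and a fresh IRI $b$. Choose $B$ containing these terms and the constants, and choose $k$, both large enough for $Q$.

Take the graphs of Proposition 2. Replace each $\hat c$ by $c$, and add $(b,b,n)$ so that $n$ is a node. These changes preserve similarity and local equivalence over $B$. By Lemma 4, $n$ has shape $L_1$ in the first graph and shape $L_2$ in the second. But $Q$ gives the same answer on both, so it does not separate the shapes.

Together with Lemma 1, this proves the theorem. It also shows that the shapes are separable in $D$ iff they are not $D$-confusable. ∎

## 4 Complexity

### 4.1 Decision Algorithm

**Lemma 5.** Membership in $\mathrm{Pre}_\omega(U)$ or $\mathrm{Pre}_\infty(U)$ has certificates that can be checked in time exponential in the schema. The number $k_0$ can be taken doubly exponential.

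*Proof.* By Lemma 2, the support conditions on $x$ and $y$ form a quantifier-free formula of exponential size. Guess a satisfying assignment of truth values to its atoms, including residues for the congruences. Guess also a set $J$ of joint letters, and require $x=y$ outside $J$.

We obtain a system $Aw\le b$ of exponential size over the natural numbers. Its unknowns are $x$, $y$ and quotients for the congruences. For $\mathrm{Pre}_\infty$, take $J=\emptyset$ and guess a solution.

For $\mathrm{Pre}_\omega$, guess a solution $w$ and an integer vector $w'\ge0$ with $Aw'\le0$ that is positive on all $J$-coordinates of $x$ and $y$. Then $w+kw'$ witnesses $\mathrm{Pre}_k$ for every $k$. If these vectors exist, they can be chosen with bit length polynomial in the size of the system.

Suppose no such guess succeeds. In every solvable system, some $J$-coordinate then vanishes on the whole recession cone, since otherwise a sum of cone vectors would give $w'$. That coordinate is bounded by its values at the vertices, which are at most doubly exponential in the schema. For $k_0$ above this bound, $\mathrm{Pre}_{k_0}$ has no witness. ∎

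**Theorem 2.** For each of core, cnt and rec, separability of two shapes and encodability of one shape are coNEXPTIME-complete. A separating or encoding query is computable when one exists.

*Proof.* To certify inseparability, guess $\gamma$, $\gamma'$ and a set $W$ that covers the pairs in (1). There are exponentially many states, and it suffices to certify $W\subseteq W_D$.

For rec, check that $W$ is symmetric. Guess a list of pairs with underlying types in $W$ that begins with $W$ itself. Certify that each further pair is in $\mathrm{Pre}_\omega$ of its predecessors, so that the list lies in $A(W)$. Then certify that $(\bar\tau,\sigma)$ is in $\mathrm{Pre}_\omega$ of the list for each $(\tau,\sigma)\in W$.

For core and cnt, certify $W\subseteq\mathrm{Pre}(W)$. Certify also that each type $\tau$ in $W$ is realizable, that is, $(\tau,\tau)\in W_{\rm rec}$.

By Lemma 5, this takes nondeterministic exponential time. With $k_0$ known, the constructions of Sect. 3 are effective.

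For hardness, we use the fact that inclusion between the Parikh images of two regular expressions is coNEXPTIME-hard [8]; see also [20, Sect. 6.2]. Turn the expressions into triple expressions $E_1$ and $E_2$ by reading each letter $a$ as $a@\mathrm{Nil}$. With new predicates f and g, define

```
Nil → EMPTY
Ev  → f @Ev | (g @Nil ; g @Nil)*
L   → (E1 ; f @Ev) AND NOT (E2 ; f @Ev)
```

If the inclusion holds, no node has shape L, so L has an encoding in every dialect.

Otherwise, give a node triples to leaves that witness non-inclusion, and one outgoing f-chain. The node has shape L iff the end of the chain has an even number of g-triples to leaves. Comparing $2k$ with $2k+1$ leaves shows that L is not blind. Exchanging the ends of two long chains with different parities, as in Proposition 2, shows that L is not local. So it has an encoding in none of the dialects. ∎

### 4.2 Number of Variables

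For core and rec, Step needs at most two variables per chosen triple and a constant number of others. Variables can be reused in nested formulas. By Lemma 5, doubly exponentially many variables therefore suffice. This cannot be reduced to a single exponential.

**Proposition 3.** For each $n\ge2$ there is a non-recursive schema of size polynomial in $n$ with a shape that is encodable in core, and whose every encoding in rec uses more than $2^{2^n-1}$ variables.

*Proof.* Let $N=2^n$. The *address* of a term is the number whose $j$-th bit, for $j=1,\dots,n$, says whether the term has an outgoing $p_j$-triple. Consider nodes with $M$ d-triples, one e-triple, and $x_i$, $y_i$, $z_i$ triples with predicates a, b, c to objects of address $i$.

A *key* assigns numbers below $N$ to some of the non-d triples. We use keys given by polynomial-size Boolean formulas in the predicate and the address. For a condition $\theta$ of this form, write $\langle\theta\rangle$ for a choice of patterns matching the non-d triples that satisfy $\theta$. Write d for d@Any, and put

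$$C_j=\langle\text{key bit } j\text{ is }0\rangle^*\mid\langle\text{key bit } j\text{ is }1\rangle^*.$$

The expression

$$(\langle\text{keyed}\rangle[N;N]\,;\mathrm d)^*\,;\langle\text{unkeyed}\rangle^*$$

says that there are $NM$ keyed triples. The expression

$$C_1;\dots;C_n\,;(\langle\text{keyed}\rangle;\mathrm d)^*\,;\mathrm d[1;*]\,;\langle\text{unkeyed}\rangle^*$$

says that some key value occurs fewer than $M$ times, because any choice of branches in the $C_j$ can absorb all values but one. The first expression and the negation of the second thus say that every value occurs exactly $M$ times.

We impose this for three keys.

- The first gives a- and c-triples their address, so $x_i+z_i=M$.
- The second gives b- and c-triples their address, so $y_i+z_i=M$.
- The third gives c-triples their address, the e-triple the value 0, and a- and b-triples of address $i<N-1$ the value $i+1$. So $1+z_0=M$ and $x_i+y_i+z_{i+1}=M$.

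Hence $x_i=y_i=2^i$. One more triple expression requires a single e-triple and $z_{N-1}=0$, which forces $M=2^{N-1}$.

The shape prescribes finitely many exact counts, so it is first-order definable. It distinguishes $M$ copies of a d-object from $M+1$ copies. By the proof of Lemma 1, a query of rec with at most $M$ variables cannot do so. ∎

### 4.3 On Validation of a Fixed Shape

Let $\mathrm{Val}(L)$ be the problem of deciding whether a given node has a fixed shape $L$. The graph is given by a list of coloured terms and a Boolean table of triples.

**Theorem 3.** For every shape $L$, exactly one of the following holds, and it is decidable which.

1. $L$ is encodable in core, and $\mathrm{Val}(L)$ is in AC⁰.
2. $L$ is encodable in cnt but not in rec, and $\mathrm{Val}(L)$ is in TC⁰ but not in non-uniform AC⁰.
3. $L$ is not encodable in cnt, and $\mathrm{Val}(L)$ is LOGSPACE-hard under AC⁰ reductions, hence not in non-uniform AC⁰.

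*Proof.* A shape encodable in both cnt and rec is local and blind. By Theorem 1, it is then encodable in core. So the cases are exhaustive and exclusive, and Theorem 2 decides between them. The upper bounds are the standard ones for first-order logic without and with counting.

In case 3, $L$ is cnt-confusable with its complement. Use the graph $H_\Phi[x]=H_\Phi[y]$ of Proposition 2 for an arbitrary pointer forest, modified as in the proof of Theorem 1. Its node $n$ has shape $L$ iff the start leads to sink 1. That question is LOGSPACE-hard, as one sees by taking the time-stamped configurations of a machine. The graph is computable from $\Phi$ in AC⁰.

In case 2, $L$ is rec-confusable with its complement. For each $k$ we obtain blow-ups $H[\mu]$ and $H[\nu]$, with $\mu\approx_k\nu$, that disagree on whether $n$ has shape $L$. There are finitely many skeletons, so we may fix one $H$ for infinitely many $k$.

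Let $P$ be the set of vectors of arc multiplicities for which $n$ has shape $L$. All copies of a term keep the same labels throughout refinement, which therefore takes boundedly many rounds. Neighbourhood counts are linear in the multiplicities. By Lemma 2, $P$ is Presburger-definable.

Move from $\mu$ to $\nu$ by unit steps, and consider a step where membership in $P$ changes. For some coordinate $i$, the set

$$\{\rho:\ \text{exactly one of }\rho\text{ and }\rho+e_i\text{ is in }P\}$$

is then unbounded in coordinate $i$. Being semilinear, it contains a ray $\rho+t\pi$, $t\in\mathbb N$, with $\pi_i>0$.

Put $m=\rho_i+t\pi_i$, and fix the other multiplicities as in $\rho+t\pi$. Let $2m$ input bits control the presence of $2m$ copies of the $i$-th term, in addition to one permanent copy. The graph has size polynomial in $m$.

Validation now computes a symmetric function of these bits, with different values at weights $m-1$ and $m$. Its average sensitivity is $\Omega(\sqrt m)$. Circuits of constant depth and polynomial size have polylogarithmic average sensitivity [5], so $\mathrm{Val}(L)$ is not in AC⁰. ∎

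In both reductions, the list of terms depends only on the input length. Over a fixed list, a first-order query with arbitrary built-in relations on terms is a circuit of constant depth and polynomial size. Consequently, adding order, arithmetic or string filters to core SPARQL makes no further shape encodable.

## 5 Conclusion

For shapes schemas with the value and property sets of Sect. 2, we determined when a shape can be encoded in core SPARQL, in SPARQL with counting, and in SPARQL with monotone recursion. Each problem is coNEXPTIME-complete, as is its separation version. A positive answer comes with a query, and a negative answer comes with graphs on which any proposed query fails.

Our recursive encodings quantify universally over neighbourhoods inside monotone bodies. They need not belong to the linear or negation-free fragments considered in [18]. The impossibility results apply to those fragments and to property paths, since all these queries are blind, but we leave open whether encodability in them is decidable. We also leave open recursion combined with order filters, and schemas with inverse properties.
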